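# Growth versus Relaxation in the Discrete-Time NIMFA Epidemic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above the epidemic threshold, the NIMFA model on a strongly connected network has two basic rates: the growth rate $r$ of a small outbreak and the relaxation rate $\mu$ at the endemic steady-state. For a single population, $\mu=r$. We determine by how much $\mu$ can exceed $r$ on a network, in continuous time and, under the standard bound on the sampling time, in discrete time. If all curing rates are equal, then $\mu\le r$. On undirected networks with arbitrary rates, $\mu/r$ is smaller than the golden ratio, and this constant is optimal. On a directed graph whose longest cycle has length $L\ge2$, the possible values of $\mu/r$ form exactly the interval $(0,K_L)$, where $K_L^L=(1+K_L)^{L-1}$. We also give the optimal bounds in terms of the largest steady-state component and, for undirected networks, in terms of the spread of the curing rates.

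## 1 Introduction

An epidemic that becomes endemic passes through two exponential phases. The number of cases first grows exponentially, and later its distance to the endemic level shrinks exponentially. Since the first phase is observed long before the second, it is natural to ask what the first rate says about the second.

We study this question for the N-Intertwined Mean-Field Approximation (NIMFA) on $N$ nodes [1, 2]. Node $i$ has curing rate $\delta_i$ and is infected by node $j$ at rate $\beta_{ij}$. For a sampling time $T>0$, put $q_i=\delta_iT$ and $w_{ij}=\beta_{ij}T$. In the discrete-time model [3, 4], the infected fraction $v_i[k]$ of node $i$ obeys
$$v_i[k+1]=(1-q_i)v_i[k]+(1-v_i[k])\sum_{j=1}^Nw_{ij}v_j[k].\tag{1}$$
Above the epidemic threshold, (1) has a positive steady-state $v_\infty$. With the healthy fractions $s_i=1-v_{\infty,i}$, it satisfies
$$s_i\sum_{j=1}^Nw_{ij}v_{\infty,j}=q_iv_{\infty,i}.\tag{2}$$

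Prasse and Van Mieghem [4] bound the viral state from above by the minimum of two linear systems, one for each phase. The system matrices are the Jacobians of (1) at $0$ and at $v_\infty$,
$$R=I-\operatorname{diag}(q_i)+W,\qquad F=I-\operatorname{diag}(q_i/s_i)+\operatorname{diag}(s_i)W.$$
Our subject is the relation between their spectral radii.

**Definition 1 (Growth and Relaxation Rates).** The *growth rate* is $r=\rho(R)-1$, the *relaxation rate* is $\mu=1-\rho(F)$, and the *rate ratio* is $\kappa=\mu/r$.

The rate ratio measures the asymmetry of the epidemic curve. It equals $1$ for the logistic curve, and it equals the shape exponent $a$ for the Richards curve $\dot v=rv\,(1-(v/v_\infty)^a)$ [5]. We answer three questions for strongly connected networks above the threshold, under the assumptions of Section 4.

**Q1.** *Can an epidemic relax faster than it grows?* It cannot if all curing rates are equal: then $\rho(R)+\rho(F)\ge2$ on every directed network. An arbitrarily small spread of the curing rates makes $\kappa>1$ possible.

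**Q2.** *How much faster can it relax?* On undirected networks, $\kappa<(1+\sqrt5)/2$, and star graphs approach this value. On a given directed graph, the supremum of $\kappa$ over all rates depends only on the length $L$ of the longest cycle, and it grows as $L/\log L$.

**Q3.** *What does a large rate ratio require?* It requires both a heavily infected node and widely different curing rates. On undirected networks,
$$\kappa-\frac1\kappa<\frac{1-\sqrt{s_{\min}}}{1+\sqrt{s_{\min}}}\qquad\text{and}\qquad\kappa-\frac1\kappa\le\left(1-\sqrt{\frac{q_{\min}}{q_{\max}}}\right)^2,$$
and each bound is optimal. Both have counterparts on directed networks that do not depend on $N$.

Sections 2–4 cover related work, nomenclature and assumptions. Section 5 expresses both rates through one Markov chain. The upper bounds follow in Sections 6 and 7, and Section 8 establishes their sharpness.

## 2 Related Work

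The equilibria of (1) were determined by Paré *et al.* [3]. Prasse and Van Mieghem [4] proved that $v_\infty$ is stable by showing $\mu\ge\min_iq_iv_{\infty,i}/s_i$, but they did not compare $\mu$ with $r$. Hyperbolic-tangent formulas approximate the SIS prevalence [6] and the NIMFA solution close to the epidemic threshold [7]. Such curves have rate ratio $1$.

Persoons *et al.* [8] bound the time that NIMFA needs to approach its steady-state. Their conjectured decay envelopes were recently proved, as reported in [9]. These envelopes bound from above the distance to equilibrium of a decaying epidemic, whereas we limit how fast the steady-state can be approached. Palazzi *et al.* [10] compute $\mu$ numerically for random symmetric infection rates and equal curing rates, and they find that small groups of nodes can make the relaxation slow. For branching processes, the analogue of $-\mu$ is the Malthusian parameter conditioned on extinction, whose sign was determined by Jagers and Lagerås [11]. We know of no earlier bound on $\mu/r$ for NIMFA that is uniform in the spreading parameters.

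If saturation acts only on the diagonal, as in a logistic model with linear dispersal, then $\kappa\le1$ follows from the convexity of the dominant eigenvalue in the diagonal entries [12]. That argument does not apply to NIMFA, because $R$ and $F$ also differ off the diagonal. Our main tool, Lemma 2, extends an inequality of Friedland and Karlin [13] from the logarithm to other concave functions. It uses the classical decomposition of a stationary Markov chain into cycles [14].

## 3 Nomenclature

Vector inequalities are componentwise. The *graph* of a non-negative matrix is the pattern of its positive entries. A *cycle of length $p$* consists of distinct nodes $i_1,\dots,i_p$ with $w_{i_1i_2}w_{i_2i_3}\cdots w_{i_pi_1}>0$.

| Symbol | Meaning |
|---|---|
| $u$ | All-one vector |
| $W$ | Matrix of the infection rates $w_{ij}$ |
| $\rho(M)$ | Spectral radius of $M$ |
| $\lambda_1(M)$ | Eigenvalue of $M$ with the largest real part |
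| $q_{\min},\,q_{\max}$ | Smallest and largest curing rate |
| $s_{\min}$ | Smallest healthy fraction, $1-\max_iv_{\infty,i}$ |
| $r,\,\mu,\,\kappa$ | Growth rate, relaxation rate and rate ratio |

**Definition 2 (Reciprocity and Cycle Order).** The network is *reciprocal* if there are $n_1,\dots,n_N>0$ with $n_iw_{ij}=n_jw_{ji}$ for all $i,j$. The *cycle order* $L(W)$ equals $2$ if the network is reciprocal, and it equals the length of the longest cycle otherwise.

Every undirected network ($W=W^T$) is reciprocal. So is a network of groups of sizes $n_i$ with symmetric transmission between individuals.

## 4 Assumptions

**Assumption 1.** There are $N\ge2$ nodes, and $q_i>0$ and $w_{ij}\ge0$ for all $i,j$.

**Assumption 2.** The sampling time is so small that $q_i+\sum_jw_{ij}\le1$ for all $i$.

**Assumption 3.** The graph of $W$ is strongly connected.

**Assumption 4.** The epidemic is above the threshold: $\rho(R)>1$.

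We rely on the following known facts.

**Theorem 1 ([3]; [4, Theorem 1, Lemmas 1–3 and Appendix F]).** *Under Assumptions 1–4, the system (1) has exactly one non-zero equilibrium $v_\infty$ in $[0,1]^N$, and $0<v_\infty<u$. The matrices $R$ and $F$ are non-negative, and $\rho(F)<1$.*

Hence $r=\lambda_1(R-I)>0$ and $\mu=-\lambda_1(F-I)>0$. Since $R-I$ and $F-I$ are proportional to $T$, the rate ratio does not depend on $T$. All our results on $\kappa$ therefore also hold for the continuous-time NIMFA model, whose Jacobians are $(R-I)/T$ and $(F-I)/T$.

## 5 A Common Representation of Growth and Relaxation

By (2), the matrix $P$ with entries
$$P_{ij}=\frac{s_iw_{ij}v_{\infty,j}}{q_iv_{\infty,i}}\tag{3}$$
is stochastic, and it has the same graph as $W$. Let $\pi>0$ be its stationary distribution. We encode the two rates in the vectors $y$ and $z$ given by
$$y_i=\frac1{s_i}-\frac{\mu}{q_i},\qquad z_i=s_i\left(1+\frac r{q_i}\right).\tag{4}$$

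**Lemma 1.** *Under Assumptions 1–4, there are vectors $f,g>0$ with $Pf=\operatorname{diag}(y)f$ and $Pg=\operatorname{diag}(z)g$. In particular, $y>0$ and $\min_iy_i\le1\le\max_iy_i$. Furthermore,*
$$s_iy_i+\kappa z_i=1+\kappa s_i,\qquad i=1,\dots,N.\tag{5}$$

*Proof.* Appendix A. ∎

Equation (5) couples $y$ and $z$ at each node. The network itself enters only through the averaging inequalities of Lemma 2.

**Definition 3 (Admissible Function).** A concave function $\psi:(0,\infty)\to\mathbb R$ is *$L$-admissible* if $\psi(a_1)+\dots+\psi(a_p)\ge0$ whenever $1\le p\le L$ and $a_1\cdots a_p=1$.

The logarithm is $L$-admissible for every $L$. A concave function with $\psi(1/a)=-\psi(a)$ is $2$-admissible.

**Lemma 2.** *Suppose that Assumptions 1–4 hold and that $\psi$ is $L$-admissible for an integer $L\ge L(W)$. Then*
$$\sum_{i=1}^N\pi_i\psi(y_i)\ge0\qquad\text{and}\qquad\sum_{i=1}^N\pi_i\psi(z_i)\ge0.$$

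*Proof.* Appendix B. ∎

Each upper bound below comes from two admissible functions, one for $y$ and one for $z$. They are chosen so that the two averages would have a negative sum if $\kappa$ were too large.

## 6 Bounds in Terms of the Network Structure

For an integer $L\ge2$ and $0\le s<1$, consider the equation
$$\left(K+s^{1/L}\right)^L=(1+K)^{L-1}(1+Ks).\tag{6}$$

**Lemma 3.** *Equation (6) has exactly one solution $K_L(s)$ in $(1,\infty)$, and the following statements hold.*

1. *For $K\ge1$, the left side of (6) is smaller than the right side if and only if $K<K_L(s)$.*
2. *The function $K_L(s)$ is strictly decreasing in $s$, and it tends to $K_L:=K_L(0)$ as $s\to0$.*
3. *For $s>0$ and $L\to\infty$, it tends to the unique positive solution $K_\infty(s)$ of $(1+K)s^{1/(1+K)}=1+Ks$.*

*Proof.* Appendix C. ∎

The first values are $K_2=(1+\sqrt5)/2$, $K_3\approx2.148$ and $K_4\approx2.630$. For $s=0$, equation (6) reads $L=\log(1+K)/\log(1+1/K)$, so that $K_L\sim L/\log L$.

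**Theorem 2 (Cycle Bound).** *Under Assumptions 1–4, every integer $L\ge L(W)$ satisfies*
$$\kappa<K_L(s_{\min})<K_L.$$

*Proof.* Appendix D. ∎

For $L=2$, the bound is explicit.

**Corollary 1 (Golden Ratio Bound).** *Suppose that Assumptions 1–4 hold and that the network is reciprocal. Then*
$$\kappa-\frac1\kappa<\frac{1-\sqrt{s_{\min}}}{1+\sqrt{s_{\min}}},\qquad\text{and hence}\qquad1-\rho(F)<\frac{1+\sqrt5}{2}\,\bigl(\rho(R)-1\bigr).$$

*Proof.* Appendix D. ∎

Letting $L\to\infty$ in Theorem 2 gives $\kappa\le K_\infty(s_{\min})$ on directed networks of any size. For instance, $\kappa<1.19$ if no node is more than half infected in the steady-state, and $\kappa<2.65$ if no node is more than 99% infected.

Theorem 2 also gives information about an unknown network from its two rates. If $\kappa\ge(1+\sqrt5)/2$, then the network is not reciprocal, and it contains a cycle longer than $\log(1+\kappa)/\log(1+1/\kappa)$. A rate ratio of $5$, for example, forces a cycle through at least ten nodes.

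## 7 Bounds in Terms of the Curing Rates

**Theorem 3 (Directed Networks).** *Under Assumptions 1–4, the following statements hold.*

1. *If $\kappa>1$, then $\kappa^\kappa<q_{\max}/q_{\min}$.*
2. *If all curing rates are equal, then $\kappa\le1$, that is, $\rho(R)+\rho(F)\ge2$. Equality holds if and only if all row sums of $W$ are equal.*

*Proof.* Appendix E. ∎

For homogeneous rates $\beta,\delta$ on a connected undirected graph with adjacency matrix $A$, the continuous-time relaxation rate is therefore at most $\beta\lambda_1(A)-\delta$. Equality holds exactly on regular graphs.

On reciprocal networks, the next bound moves continuously from $1$ to the golden ratio as the curing rates spread out.

**Theorem 4 (Reciprocal Networks).** *Suppose that Assumptions 1–4 hold and that the network is reciprocal. Then*
$$\kappa-\frac1\kappa\le\left(1-\sqrt{\frac{q_{\min}}{q_{\max}}}\right)^2.$$

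*Proof.* Appendix F. ∎

Although $\kappa$ is defined by linearisation, the bounds constrain the non-linear system (1) at every time.

**Corollary 2 (Speed Limit for the Viral State).** *Suppose that Assumptions 1–4 hold and that $0\le v[1]\le\epsilon v_\infty$ with $\epsilon<1$. Let $K$ be an upper bound on $\kappa$, such as those of Theorems 2–4, with $Kr<1$. Then*
$$\max_i\left(1-\frac{v_i[k]}{v_{\infty,i}}\right)\ge(1-\epsilon)(1-Kr)^{k-1}\qquad\text{for all }k\ge1.$$

*Proof.* Appendix G. ∎

## 8 Sharpness of the Bounds

We begin with an explicit undirected network that relaxes faster than it grows. Take the complete bipartite graph with parts of $9$ and $121$ nodes and with $\beta_{ij}=4$ on every link. Let $\delta_i=11$ on the small part, $\delta_i=99$ on the large part, and $T\le1/495$. The steady-state equals $11/12$ on the small part and $1/4$ on the large part. On vectors that are constant on each part, $(R-I)/T$ and $(F-I)/T$ act as
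$$\begin{pmatrix}-11&484\\36&-99\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-132&121/3\\27&-132\end{pmatrix}.$$
Thus $r=(44\sqrt{10}-55)T\approx84.1\,T$, whereas $\mu=99\,T$.

The extremal networks follow a similar pattern: one slowly curing, heavily infected node sustains its infection through quickly curing, almost healthy nodes.

**Theorem 5 (Sharpness).** *In the following statements, the rates range over those that satisfy Assumptions 1–4.*

1. *Let $G$ be a strongly connected directed graph whose longest cycle has length $L\ge2$. The values of $\kappa$ over all rates with graph $G$ form exactly the interval $(0,K_L)$. If $s_{\min}=s\in(0,1)$ is prescribed, then the supremum of $\kappa$ equals $K_L(s)$.*
2. *Consider undirected star graphs of all sizes, with the same infection rate on every link. If $s_{\min}=s\in(0,1)$ is prescribed, then the supremum of $\kappa$ equals $K_2(s)$. If instead $q_{\min}/q_{\max}=\omega^2$ is prescribed, where $0<\omega<1$, then the supremum of $\kappa-1/\kappa$ equals $(1-\omega)^2$.*
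3. *Over all directed networks with $q_{\max}/q_{\min}\le\theta$, the supremum of $\kappa$ equals $(1+o(1))\log\theta/\log\log\theta$ as $\theta\to\infty$.*

*Proof.* Appendix H. ∎

By the second statement, the golden ratio is optimal on undirected networks. By the first statement and Lemma 3, the bound $K_\infty(s_{\min})$ is optimal on directed networks.

## 9 Conclusions

We compared the two linearisations of the NIMFA model on strongly connected networks above the epidemic threshold.

First, the growth rate limits the relaxation rate. The optimal factor is $1$ for equal curing rates and the golden ratio for reciprocal networks.

Second, on every directed graph we found the exact range of the rate ratio. It depends on the graph only through the length of its longest cycle.

Third, a large rate ratio needs an almost fully infected node, and it needs curing rates that differ by a factor of more than $\kappa^\kappa$.

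For directed networks, the dependence on $q_{\max}/q_{\min}$ is shown to be sharp only at $q_{\max}=q_{\min}$ and to leading order for a large spread. The exact bound in between remains open.

## A Proof of Lemma 1

The matrices $F$ and $R$ are non-negative and irreducible, so they have positive Perron vectors $x_F$ and $x_R$. The eigenvalue equations read
$$s_i(Wx_F)_i=\left(\frac{q_i}{s_i}-\mu\right)x_{F,i},\qquad(Wx_R)_i=(q_i+r)x_{R,i}.$$
Put $f_i=x_{F,i}/v_{\infty,i}$ and $g_i=x_{R,i}/v_{\infty,i}$. Then (3) gives $(Pf)_i=y_if_i$ and $(Pg)_i=z_ig_i$, and hence $y>0$. Since $P$ is stochastic, $y_i\le1$ where $f$ is largest and $y_i\ge1$ where $f$ is smallest. Finally, (5) is the sum of $s_iy_i=1-s_i\mu/q_i$ and $\kappa z_i=\kappa s_i+s_i\mu/q_i$.

## B Proof of Lemma 2

The weights $\pi_iP_{ij}$ form a circulation, since their $i$-th row sum and $i$-th column sum both equal $\pi_i$. The support of a non-zero, non-negative circulation contains a cycle. Subtracting the smallest weight on that cycle from all its links leaves a circulation with smaller support. By induction, the weights are a positive combination of indicator functions of cycles $C$, with coefficients $\alpha_C$.

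If the network is reciprocal, then $(n_iq_iv_{\infty,i}^2/s_i)P_{ij}=n_iw_{ij}v_{\infty,i}v_{\infty,j}$ is symmetric in $i,j$. Hence $\pi_iP_{ij}=\pi_jP_{ji}$, and cycles of length $1$ and $2$ suffice. In either case, we may take all cycles $C$ of length at most $L(W)$.

Since $y_i=\sum_jP_{ij}f_j/f_i$, Jensen's inequality yields
$$\sum_i\pi_i\psi(y_i)\ge\sum_{i,j}\pi_iP_{ij}\,\psi\!\left(\frac{f_j}{f_i}\right)=\sum_C\alpha_C\sum_{(i,j)\in C}\psi\!\left(\frac{f_j}{f_i}\right).$$
The ratios $f_j/f_i$ along a cycle have product $1$, so every inner sum is non-negative. The same argument with $g$ proves the inequality for $z$.

## C Proof of Lemma 3

Put $\sigma=s^{1/L}$ and
$$H(K,\sigma)=\log(1+K\sigma^L)+(L-1)\log(1+K)-L\log(K+\sigma).$$
The left side of (6) is smaller than the right side exactly if $H>0$. We have $H(K,1)=0$ and
$$\frac{\partial H}{\partial\sigma}=\frac{L\,(K^2\sigma^{L-1}-1)}{(1+K\sigma^L)(K+\sigma)}.\tag{7}$$
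In particular, $H(1,\sigma)>0$ for $\sigma<1$. As $K\to\infty$, the function $H$ tends to $\log s\in[-\infty,0)$. Furthermore,
$$\frac{\partial H}{\partial K}=\frac s{1+Ks}+\frac{L-1}{1+K}-\frac L{K+\sigma}.$$
Over the common denominator, the coefficient of $K^2$ in the numerator is $s+(L-1)s-Ls=0$. So the numerator is affine in $K$, and $H(\cdot,\sigma)$ has at most one turning point. A function with at most one turning point, a positive initial value and a negative limit has exactly one zero, at which its sign changes. This proves uniqueness and Statement 1.

Let $K=K_L(s)$ and $\sigma_*=K^{-2/(L-1)}$. By (7), $H(K,\cdot)$ strictly decreases on $[0,\sigma_*]$ and strictly increases to $0$ on $[\sigma_*,1]$. Its zero $\sigma<1$ therefore lies below $\sigma_*$, and $H(K,\sigma')>0$ for all $\sigma'<\sigma$. By Statement 1, $K_L(s')>K_L(s)$ for $s'<s$. If $1\le K'<K_L(0)$, then $H(K',\sigma)>0$ for all small $\sigma$ by continuity, so $K_L(s)>K'$ for all small $s$. This proves Statement 2.

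For fixed $s>0$ and $\lambda=1/(1+K)$,
$$\lim_{L\to\infty}H(K,s^{1/L})=\log\bigl(s+\lambda(1-s)\bigr)-\lambda\log s.$$
The right side is strictly decreasing in $K>0$, positive at $K=1$ and negative for large $K$. Its zero is $K_\infty(s)$. Statement 3 now follows from Statement 1.

## D Proof of Theorem 2 and Corollary 1

### D.1 Two Admissible Functions

Let $m=L-1$ and $\phi(a)=m(1-a^{-1/m})$. Define
$$\psi_1(a)=\begin{cases}a-1,&a\le1,\\\phi(a),&a\ge1,\end{cases}\qquad\psi_2(a)=\begin{cases}\phi(a),&a\le1,\\a-1,&a\ge1.\end{cases}\tag{8}$$
The function $\phi$ is concave, with $\phi(1)=0$ and $\phi'(1)=1$. Hence $\psi_1$ and $\psi_2$ are concave and at most $a-1$.

Let $a_1\cdots a_p=1$ with $p\le L$, where not all $a_l$ equal $1$, and let $\Pi$ be the product of those $a_l$ that exceed $1$. At most $m$ of the numbers lie on each side of $1$. Padding each group with ones to $m$ numbers, the arithmetic-geometric mean inequality gives
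$$\sum_{a_l<1}(a_l-1)\ge m(\Pi^{-1/m}-1)=-\phi(\Pi),\qquad\sum_{a_l>1}(a_l-1)\ge m(\Pi^{1/m}-1)=-\phi(1/\Pi).$$
If $a$ and $b$ lie on the same side of $1$, then $\phi(a)+\phi(b)-\phi(ab)=\phi(a)\phi(b)/m\ge0$. Thus
$$\sum_{a_l>1}\phi(a_l)\ge\phi(\Pi),\qquad\sum_{a_l<1}\phi(a_l)\ge\phi(1/\Pi).$$
Adding the corresponding inequalities shows that $\psi_1$ and $\psi_2$ are $L$-admissible.

### D.2 Theorem 2

We may assume $\kappa>1$. By Lemma 2, the numbers $D_i=\psi_1(y_i)+\kappa\psi_2(z_i)$ satisfy $\sum_i\pi_iD_i\ge0$. From (5),
$$\kappa(z_i-1)=s_i(1-y_i)-(\kappa-1)(1-s_i)<s_i(1-y_i).\tag{9}$$
If $y_i\le1$, then (9) gives $D_i\le y_i-1+\kappa(z_i-1)<0$. Such a node exists by Lemma 1. Hence some other node $i$ has $D_i>0$. For that node, $y_i>1$, and $z_i<1$ by (9). So $D_i>0$ means
$$y_i^{-1/m}+\kappa z_i^{-1/m}<1+\kappa.$$
Hölder's inequality with exponents $L/m$ and $L$, together with (5), gives
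$$s_i^{1/L}+\kappa\le\left(y_i^{-1/m}+\kappa z_i^{-1/m}\right)^{m/L}(s_iy_i+\kappa z_i)^{1/L}<(1+\kappa)^{m/L}(1+\kappa s_i)^{1/L}.$$
By Lemma 3, $\kappa<K_L(s_i)\le K_L(s_{\min})<K_L$.

### D.3 Corollary 1

The claim is clear for $\kappa\le1$. For $\kappa>1$, put $\sigma=\sqrt{s_{\min}}$. Theorem 2 and Lemma 3 with $L=2$ give $(\kappa+\sigma)^2<(1+\kappa)(1+\kappa\sigma^2)$, which rearranges to
$$(\kappa^2-1)(1-\sigma^2)<\kappa(1-\sigma)^2.$$
Hence $\kappa-1/\kappa<(1-\sigma)/(1+\sigma)<1$, and so $\kappa<(1+\sqrt5)/2$.

## E Proof of Theorem 3

Here and in Appendix F, put $t=1/\kappa$ and $c_i=\mu/q_i$. By (4),
$$z_i=\frac{1+tc_i}{y_i+c_i},\qquad y_i+c_i=\frac1{s_i}>1.\tag{10}$$
Lemma 2 with $\psi=\log$ gives, for every $\lambda\ge0$,
$$\sum_i\pi_i\log\left(z_iy_i^\lambda\right)\ge0.\tag{11}$$

### E.1 Statement 1

Suppose that $\kappa>1$ and $q_{\max}/q_{\min}\le\kappa^\kappa$. Let $b=\max\{\kappa-1,\min_jc_j\}$ and $\lambda=1/(1+b)\le t$. We show that $z_iy_i^\lambda<1$ at every node, which contradicts (11).

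*Case $c_i\ge b$.* The number $x=c_i/b$ lies in $[1,\kappa^\kappa]$, so $x^{\lambda-1}\le1$ and $tx^\lambda\le1$. The first inequality is strict if $x>1$, and the second is strict if $x=1$. By the weighted arithmetic-geometric mean inequality,
$$y_i+c_i=(1+b)\bigl(\lambda y_i+(1-\lambda)x\bigr)\ge(1+b)\,y_i^\lambda x^{1-\lambda}.$$
With (10), we obtain $z_iy_i^\lambda\le\lambda x^{\lambda-1}+(1-\lambda)tx^\lambda<1$.

*Case $c_i<b$.* Then $b=\kappa-1$, so $\lambda=t$ and $tc_i<1-t$. Put $\xi=y_i-1$. By (10), $c_i+\xi>0$. Since $y_i^t\le1+t\xi$,
$$(y_i+c_i)\left(1-z_iy_i^t\right)\ge1+\xi+c_i-(1+tc_i)(1+t\xi)=(1-t)(c_i+\xi)-t^2c_i\xi.$$
The right side is clearly positive for $\xi\le0$. It is positive for $\xi>0$ because $t^2c_i<1-t$.

### E.2 Statement 2

Let all curing rates equal $q$. Statement 1 excludes $\kappa>1$. Suppose that $\kappa=1$, and put $b=\mu/q$ and $\lambda=1/(1+b)$. Then
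$$z_iy_i^\lambda=\frac{y_i^\lambda}{\lambda y_i+1-\lambda}\le1,$$
with equality only for $y_i=1$. By (11), $y=u$. Hence $v_\infty$ is a multiple of $u$ by (10), and the row sums of $W$ are equal by (2).

Conversely, let all row sums equal $w$. Then $Ru=(1+w-q)u$, $v_\infty=(1-q/w)u$ and $Fu=(1-w+q)u$. Thus $r=\mu=w-q$.

## F Proof of Theorem 4

Suppose that the bound fails. Then $t<1$. With $c_+=\max_ic_i$, we can choose $0<c_-<\min_ic_i$ such that
$$\frac1t-t\ge\left(1-\sqrt{c_-/c_+}\right)^2.\tag{12}$$
Write $\zeta(a,c)=(1+tc)/(a+c)$, so that $z_i=\zeta(y_i,c_i)$. The derivative $\partial\zeta/\partial c$ has the sign of $ta-1$. For $0<a<1$, put $c(a)=\max\{c_-,1-a\}$. If $y_i<1$, then $c_i>c(y_i)$ by (10), and therefore
$$z_i<\zeta\bigl(y_i,c(y_i)\bigr).\tag{13}$$
If $y_i\ge1$, then $z_i<1$ by (10). Such a node exists by Lemma 1, so (11) with $\lambda=0$ shows that some other node has $z_i>1$.

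We first prove the inequality that would settle the case of a single cycle of length two. A separating line then turns it into an admissible function.

### F.1 A Two-Node Inequality

We claim that
$$\zeta\bigl(a,c(a)\bigr)\,\zeta(1/a,c_+)\le1\qquad\text{for }0<a<1.\tag{14}$$
With $c=c(a)$, this is equivalent to
$$E:=ac_++\frac ca+(1-t^2)cc_+-t(c+c_+)\ge0.$$
If $c\ge c_+$, then $ac_++c/a\ge c_++c$, and so $E>0$. If $c<c_+$, then $c\ge1-a$ gives
$$E\ge(1-t^2)c_++t^2ac_++\frac ca-t(c+c_+)\ge(1-t^2)c_+-t\left(\sqrt{c_+}-\sqrt c\right)^2,$$
where we used $t^2ac_++c/a\ge2t\sqrt{cc_+}$. The last expression is non-negative by (12), since $c_-\le c<c_+$.

### F.2 A Separating Line

Define $\Phi:\mathbb R\to(-\infty,\infty]$ and $\Psi:[1,\infty)\to\mathbb R$ by
$$\Phi(X)=\begin{cases}X/t,&c_-X\le1,\\[1mm]\dfrac{(1+c_-)X-1}{1-(1-t)c_-X},&1\le c_-X<\dfrac1{1-t},\\[2mm]\infty,&\text{otherwise},\end{cases}\qquad\Psi(X)=\frac{(1+tc_+)(X-1)}{1+(1-t)c_+(X-1)}.$$
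The function $\Psi$ is concave. The function $\Phi$ is convex, because the derivative of its middle branch, $(1+tc_-)/(1-(1-t)c_-X)^2$, is increasing and exceeds $1/t$.

For $X>1$ and $a=1-1/X$, substitution gives
$$\frac1{\Phi(X)}=\max\bigl\{\zeta(a,c(a))-1,\,0\bigr\},\qquad\frac1{\Psi(X)}=\frac1{\zeta(1/a,c_+)}-1,\tag{15}$$
where $1/\infty=0$. Hence (14) implies $\Phi\ge\Psi$ on $(1,\infty)$. Also $\Phi(1)>0=\Psi(1)$. Since some node has $z_i>1$, relations (13) and (15) show that $\Phi(X_0)<\infty$ for some $X_0>1$.

The convex sets $\{(X,Z):Z>\Phi(X)\}$ and $\{(X,Z):X\ge1,\ Z\le\Psi(X)\}$ are disjoint, so a line separates them. The line is not vertical, because the projections of both sets onto the $X$-axis contain $[1,X_0]$. We thus obtain $\ell(X)=AX-B$ with
$$\ell\le\Phi\ \text{ on }\mathbb R,\qquad\ell\ge\Psi\ \text{ on }[1,\infty).$$
Letting $X\to-\infty$ gives $A\ge1/t>1$. Setting $X=0$ and $X=1$ gives $0\le B\le A$.

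### F.3 The Contradiction

Define
$$\psi_3(a)=\begin{cases}\dfrac{a-1}{A-B+Ba},&a\le1,\\[2mm]\dfrac{a-1}{(A-B)a+B},&a\ge1.\end{cases}$$
On each branch, the derivative is $A$ divided by the squared denominator. It is non-increasing and continuous at $a=1$, so $\psi_3$ is concave. Since $\psi_3(1/a)=-\psi_3(a)$, the function $\psi_3$ is $2$-admissible. For $X>1$ and $a=1-1/X$,
$$\psi_3(1/a)=-\psi_3(a)=\frac1{\ell(X)}>0.\tag{16}$$

Let $\psi_2$ be as in (8) with $m=1$, and put $D_i=\psi_3(y_i)+\psi_2(z_i)$. Every node falls into one of four cases.

- If $z_i>1$, then $y_i<1$. With $X=1/(1-y_i)$, relations (13), (15) and (16) give $z_i-1<1/\Phi(X)\le1/\ell(X)=-\psi_3(y_i)$. Thus $D_i<0$.
- If $z_i\le1$ and $y_i\le1$, then both terms of $D_i$ are non-positive.
- If $1<y_i<1/t$, then $z_i\le\zeta(y_i,0)=1/y_i$. Hence $-\psi_2(z_i)=1/z_i-1\ge y_i-1\ge\psi_3(y_i)$, and $D_i\le0$.
- If $y_i\ge1/t$, then $z_i\le\zeta(y_i,c_+)<1$. With $X=y_i/(y_i-1)$, we get $-\psi_2(z_i)\ge1/\Psi(X)\ge1/\ell(X)=\psi_3(y_i)$, and $D_i\le0$.

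The first case occurs, so $\sum_i\pi_iD_i<0$. This contradicts Lemma 2 with $L=2$.

## G Proof of Corollary 2

For $0\le v[1]\le v_\infty$, the second upper bound of Prasse and Van Mieghem [4, Proposition 3] states that
$$v_\infty-v[k]\ge F^{k-1}(v_\infty-v[1])\qquad\text{for all }k\ge1.$$
Multiplying by a positive left Perron vector $x$ of $F$ yields
$$\frac{x^T(v_\infty-v[k])}{x^Tv_\infty}\ge(1-\epsilon)\rho(F)^{k-1}.$$
The left side is a weighted average of the numbers $1-v_i[k]/v_{\infty,i}$, and $\rho(F)=1-\kappa r\ge1-Kr>0$.

## H Proof of Theorem 5

The upper bounds are given by Theorems 2–4. To construct networks that approach them, we prescribe $P$ and the steady-state, and then solve for the rates.

### H.1 The Construction

Let $P$ be any irreducible stochastic matrix, and let $s_i\in(0,1)$ and $c_i>0$ be arbitrary. Define
$$\delta_i=\frac1{c_i},\qquad\beta_{ij}=\frac{(1-s_i)P_{ij}}{c_is_i(1-s_j)},\tag{17}$$
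and take $T$ small enough for Assumption 2. The vector $v$ with components $1-s_i$ satisfies (2), and $Rv>v$ gives $\rho(R)>1$. So Assumptions 1–4 hold, $v_\infty=v$, and $P$ is the matrix (3).

**Lemma 4.** *For $K>0$, put $\hat y_i=1/s_i-c_i$ and $\hat z_i=s_i(1+c_i/K)$, and suppose that $\hat y>0$. If both $\operatorname{diag}(\hat y)^{-1}P$ and $\operatorname{diag}(\hat z)^{-1}P$ have spectral radius below $1$, then the rates (17) have $\kappa>K$. If both spectral radii exceed $1$, then $\kappa<K$.*

*Proof.* By Lemma 1, $\operatorname{diag}(y)^{-1}P$ and $\operatorname{diag}(z)^{-1}P$ have spectral radius $1$. Here $y_i=1/s_i-c_i\mu/T$ and $z_i=s_i(1+c_ir/T)$. The spectral radius of a non-negative matrix is monotone in its entries. The first hypothesis therefore excludes both $y\ge\hat y$ and $z\ge\hat z$, so that $\mu>T$ and $r<T/K$. In the same way, the second hypothesis gives $\mu<T$ and $r>T/K$. ∎

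**Lemma 5.** *Let $C$ be a cycle of a strongly connected graph $G$, and let $\hat y>0$ and $\hat z$ be as in Lemma 4. If $\prod_{i\in C}\hat y_i$ and $\prod_{i\in C}\hat z_i$ both exceed $1$, then some $P$ with graph $G$ gives $\kappa>K$. If both are below $1$, then some $P$ with graph $G$ gives $\kappa<K$.*

*Proof.* Let $P_0$ be the zero-one stochastic matrix that sends each node of $C$ to its successor, and every other node one step along a shortest path to $C$. Its only cycle is $C$, so
$$\rho\left(\operatorname{diag}(\hat y)^{-1}P_0\right)=\prod_{i\in C}\hat y_i^{-1/|C|},$$
and likewise for $\hat z$. Take $P=(1-\eta)P_0+\eta P_1$, where $P_1$ is stochastic with graph $G$. By continuity of the spectral radius, Lemma 4 applies for small $\eta>0$. ∎

**Lemma 6.** *Let $K>1$, and let $m\ge1$ be an integer. Suppose that $s_0,d\in(0,1)$ and $c_0>0$ satisfy*
$$\left(\frac1{s_0}-c_0\right)(1-d)^m>1,\qquad s_0\left(1+\frac{c_0}K\right)\left(1+\frac dK\right)^m>1.\tag{18}$$
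*Then every strongly connected graph with a cycle of length $m+1$ carries rates with $\kappa>K$ and $s_{\min}=s_0$, whose curing rates $\delta_i$ take the values $1/c_0$ and $1/d$. If $m=1$, then such rates also exist on a star with the same infection rate on every link.*

*Proof.* Give one node of the cycle the parameters $(s_0,c_0)$, and give all other nodes $(s_i,c_i)=(1-\epsilon,d)$. Then $\hat y>0$, and as $\epsilon\to0$ the two products in Lemma 5 tend to the left sides of (18). This proves the first claim.

For a star with centre $0$ and $n$ leaves, use the same parameters with $P_{0j}=1/n$ and $P_{j0}=1$ for every leaf $j$. The spectral radii in Lemma 4 are $(\hat y_0\hat y_j)^{-1/2}$ and $(\hat z_0\hat z_j)^{-1/2}$. They do not depend on $n$, and they are below $1$ for small $\epsilon$. By (17), $\beta_{0j}=\beta_{j0}$ holds if and only if
$$\frac{n\epsilon^2}{1-\epsilon}=\frac{d(1-s_0)^2}{c_0s_0}.$$
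This equation has a solution $\epsilon\in(0,1)$ for every $n$, and the solution tends to $0$ as $n\to\infty$. ∎

### H.2 Statement 1

Let $m=L-1$, $\sigma=s^{1/L}$ and $1<K<K_L(s)$. We use the equality case of Hölder's inequality in Appendix D:
$$z_0=\frac{1+Ks}{K+\sigma},\qquad y_0=\sigma^{-m}z_0.$$
Since $1+Ks<K+s<K+\sigma$, we have $z_0<1$ and $sy_0=\sigma z_0<1$. Put $s_0=s$ and $c_0=1/s-y_0>0$. From $sy_0+Kz_0=1+Ks$, it follows that $s_0(1+c_0/K)=z_0$. By Lemma 3,
$$y_0^{-1/m}+Kz_0^{-1/m}=\left(\frac{(K+\sigma)^L}{1+Ks}\right)^{1/m}<1+K.$$
Hence there is a $d$ with
$$0<K\left(z_0^{-1/m}-1\right)<d<1-y_0^{-1/m}<1,$$
and these inequalities give (18). By Lemma 6, the supremum of $\kappa$ for $s_{\min}=s$ equals $K_L(s)$. Letting $s\to0$ gives values of $\kappa$ arbitrarily close to $K_L$.

To obtain small values, fix any $K>0$ and a longest cycle $C$, and put $c_i=1$ for all $i$. Choose $s_i<(1+1/K)^{-L}$ at one node of $C$, so that $\prod_{i\in C}\hat z_i<1$. Choose all other $s_i$ so close to $1$ that $\prod_{i\in C}\hat y_i<1$. Lemma 5 gives $\kappa<K$.

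Finally, the triples $(P,(s_i),(c_i))$ for which $P$ has graph $G$ form a convex set, and $\kappa$ is continuous on it. So $\kappa$ takes every value in $(0,K_L)$.

### H.3 Statement 2

For prescribed $s_{\min}$, apply Lemma 6 to the parameters of Subsection H.2 with $L=2$.

For prescribed $\omega$, let $K>1$ satisfy $K-1/K<(1-\omega)^2$. Then $K-1<1-\omega$, and so $K\omega<(2-\omega)\omega<1$. Put $d=1-K\omega$ and $c_0=d/\omega^2$. Expanding gives
$$\left(1+\frac{c_0}K\right)\left(1+\frac dK\right)-\left(c_0+\frac1{1-d}\right)=\frac{c_0}K\left((1-\omega)^2-K+\frac1K\right)>0.$$
Choose $1/s_0$ strictly between $c_0+1/(1-d)$ and $(1+c_0/K)(1+d/K)$. Then $s_0\in(0,1)$, and (18) holds with $m=1$. Lemma 6 yields a star with $\kappa>K$ and $q_{\min}/q_{\max}=d/c_0=\omega^2$.

### H.4 Statement 3

For $K>1$, put
$$d=\frac1K,\qquad m=\left\lceil\frac{\log(2K)}{\log(1+K^{-2})}\right\rceil,\qquad c_0=2(1-d)^{-m},\qquad s_0=\frac1{2c_0}.$$
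The first left side in (18) equals $2$. The second exceeds $(1+K^{-2})^m/(2K)\ge1$. By Lemma 6, the directed cycle on $m+1$ nodes carries rates with $\kappa>K$ and
$$\log\frac{q_{\max}}{q_{\min}}=\log(2K)-m\log\left(1-\frac1K\right)=(1+o(1))\,K\log K\qquad(K\to\infty).$$
For fixed $\eta\in(0,1)$ and $K=(1-\eta)\log\theta/\log\log\theta$, this is at most $\log\theta$ once $\theta$ is large. Conversely, Theorem 3 gives $\kappa\log\kappa<\log\theta$ whenever $\kappa>1$. The two estimates prove Statement 3.
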